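# When Are General Gaussian Priors Optimal for Generalization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a general gaussian prior generalizes asymptotically as well as the best learning algorithm. The setting is the noisy linear perceptron with gaussian inputs, $N\to\infty$ weights and $\alpha N$ examples. After the inputs are whitened, the rules are assumed to have bounded mean square weight and the gaussian prior to have bounded covariance. The true distribution of rules is otherwise arbitrary. We show that the gaussian prior is optimal below a critical value $\alpha_c\in[0,\infty]$ and not above it. This value is reached when the true distribution, blurred by noise at some resolution, first exceeds the blurred prior by more than an explicit exponential factor. A similar criterion decides, except at a borderline value, whether the prior is minimax over an arbitrary compact set of such rules. The main tool is a proof of the replica formula with no independence or self-averaging assumption on the rules, for perceptrons with any Lipschitz activation and additive gaussian noise. In this generality the usual formula is false, but it holds rule by rule, outside a set of vanishing probability.

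**Keywords:** Learning and generalization, Priors, Minimax optimality, Replica formula.

## 1 Introduction

A limited set of noisy examples does not single out the rule that produced it, so generalization rests on what is known about the rule beforehand. The usual way of giving a network such knowledge is a quadratic penalty on its weights, or equivalently a gaussian prior. Saad (1996), following Krogh and Hertz (1992), calculated the generalization error of the noisy linear perceptron (NLP) under a general gaussian prior, when the numbers of weights and examples grow in proportion. He found the best penalty matrices in two families, and left open how much such priors can achieve in general.

A gaussian prior records only means and correlations, whereas our knowledge may single out any distribution, or any set, of rules. Here we ask when nothing is lost by this compression: when does a gaussian prior attain the smallest error available to *any* algorithm that has the full knowledge?

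Optimization within the gaussian family has been studied further by Wu and Xu (2020) and by Ignatiadis and Lolas (2020). Exact asymptotic optimality among all algorithms is known for special sets, such as ellipsoids in white noise (Pinsker, 1980) and spheres in the NLP (Dicker, 2016). Those proofs use the fact that samples from the gaussian prior lie close to the set. For wider classes of convex sets, optimality is known up to constant or logarithmic factors (Donoho, Liu and MacGibbon, 1990; Javanmard and Zhang, 2012; Juditsky and Nemirovski, 2018; see also Neykov, 2025). Closeness to the set is not necessary, since a random code looks gaussian at low signal-to-noise ratio (Merhav, Guo and Shamai, 2010). We know of no earlier condition that is both necessary and sufficient.

To find one we need the optimal learning curve for an arbitrary distribution of rules. For independent weights it is given by the replica formula (Tanaka, 2002; Guo and Verdú, 2005). This was proved by Reeves and Pfister (2019) and by Barbier, Macris, Dia and Krzakala (2020), and for non-linear perceptrons by Barbier, Krzakala, Macris, Miolane and Zdeborová (2019). Extensions to rules generated by random layered networks were proposed by Reeves (2017), among others, and proved by Gabrié et al (2018) and Chen and Xia (2023). These proofs rely on self-averaging of the free energy, which fails for general distributions.

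We remove this restriction by dividing the rules into a sub-exponential number of classes, within which the free energy does self-average. The device resembles the slicing of information spectra (Han, 2003). Each class is then treated by a cavity calculation and by the Hamilton–Jacobi approach of Mourrat (2021).

Section 2 defines the performance measures and states the resulting formula. Sections 3 and 4 derive the optimality criterion for distributions and for sets of rules. Section 5 examines three special cases, and section 6 discusses the results. The longer proofs are in the appendices.

## 2 Calculating performance measures

The data consist of $p=\lfloor\alpha N\rfloor$ independent examples
$$y^\mu=g\big(w\cdot x^\mu/\sqrt N\big)+\eta^\mu,\qquad x^\mu\sim\mathcal N(0,\Xi),$$
where $\Xi$ is positive definite, $g$ is Lipschitz and $\eta^\mu$ is independent gaussian noise. We choose units in which the noise has variance 1 and $g$ has Lipschitz constant at most 1. The NLP is the case $g(a)=a$. In terms of the whitened rule $v=\Xi^{1/2}w$,
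$$y=g(Xv)+\eta,\tag{2.1}$$
where $X$ is a $p\times N$ matrix with independent $\mathcal N(0,1/N)$ entries.

The true rule is drawn from a distribution $\pi$ on the ball $|v|^2\le RN$. Nothing else is assumed about $\pi$ or its dependence on $N$. Limits are taken as $N\to\infty$ with $R$, $g$ and $\alpha$ fixed. We write $c$ for positive constants that depend neither on $N$ nor on the distributions involved, $\|\cdot\|$ for the operator norm, and KL for relative entropy.

A learner using a prior $\nu$ assigns to the data the evidence $P_\nu(y|X)=\int P(y|X,v')\,\nu(dv')$. Our first performance measure is the *entropic error*
$$f_\nu(v;\alpha)=\frac1N\,\mathbb E\Big[\log\frac{P(y|X,v)}{P_\nu(y|X)}\,\Big|\,v\Big].\tag{2.2}$$
By the chain rule, this is the excess logarithmic loss per weight accumulated in predicting each example from its predecessors. For the NLP we also use the *generalization error* of the posterior mean $\hat v_\nu$,
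$$\epsilon_\nu(v;\alpha)=\frac1N\,\mathbb E\big[\,|\hat v_\nu-v|^2\,\big|\,v\big].\tag{2.3}$$
Omitting the argument $v$ denotes an average over $v\sim\pi$. Both averages are minimized, over all algorithms, by Bayesian learning with $\nu=\pi$. The optimal error $\epsilon_\pi(\alpha)$ is non-increasing in $\alpha$.

We will express these quantities through a problem with no examples in it. *Blurring* a rule at resolution $s\ge0$ means forming $z=\sqrt s\,v+\xi$, with $\xi$ standard gaussian of density $\varphi$. Let $\nu_s$ denote the law, or the density, of $z$ when $v\sim\nu$, and put
$$i_\nu(v;s)=\frac1N\,\mathbb E_\xi\log\frac{\varphi(\xi)}{\nu_s(\sqrt s\,v+\xi)}.\tag{2.4}$$
The activation enters through a scalar conditional mutual information. For independent standard gaussians $U,V,\eta$ and $0\le m\le\rho$, let
$$H_\rho(m)=I\big(U;\,g(\sqrt{\rho-m}\,V+\sqrt m\,U)+\eta\,\big|\,V\big),\qquad
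\psi_{\alpha,\rho}(s)=\max_{0\le m\le\rho}\Big[\alpha H_\rho(m)-\frac{sm}2\Big].\tag{2.5}$$

**Theorem 1.** *For every $A,\delta>0$, the $\pi$-probability of the rules $v$ for which*
$$\sup_{0<\alpha\le A}\Big|\,f_\pi(v;\alpha)-\min_{0\le s\le\alpha}\big[i_\pi(v;s)+\psi_{\alpha,|v|^2/N}(s)\big]\Big|>\delta\tag{2.6}$$
*tends to zero, uniformly over all distributions $\pi$ on the ball. For the NLP, $\psi_{\alpha,\rho}$ may be replaced by*
$$\psi_\alpha(s)=\tfrac12\big(s-\alpha-\alpha\log(s/\alpha)\big).\tag{2.7}$$

**Corollary 1.** *For the NLP, let $s(v,\alpha)$ be the smallest minimizer of $i_\pi(v;s)+\psi_\alpha(s)$. Then, uniformly in $\pi$,*
$$\int_0^A\big|\epsilon_\pi(\alpha)-e_\pi(\alpha)\big|\,d\alpha\to0,\qquad
e_\pi(\alpha)=\mathbb E_{v\sim\pi}\Big[\frac{\alpha}{s(v,\alpha)}-1\Big].\tag{2.8}$$

The proofs are in appendices A and B.

The conventional formula averages over $v$ before minimizing over $s$. In general this gives the wrong answer. Take the NLP, and let $\pi$ give half its mass to $v=0$ and spread the rest uniformly on $|v|^2=N$. The entropic error tends to $\min_s[\frac14\log(1+s)+\frac12\psi_\alpha(s)]$. The conventional formula gives the strictly larger value $\min_s[\frac14\log(1+s)+\psi_\alpha(s)]$.

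## 3 Gaussian priors for a distribution of rules

We now let the learner use $\gamma=\mathcal N(0,C)$, with $\|C\|\le R$. A penalty $w^T\mathcal Bw$ added to the squared training error corresponds to $C=\Xi^{1/2}\mathcal B^{-1}\Xi^{1/2}$. We also allow zero eigenvalues of $C$, which represent pruned directions. Except in section 3.3 and appendix A, the network is from now on the NLP.

### 3.1 The barrier

The response function $G$ of Saad (1996, Eq. 2.11) is determined by
$$G=\frac1N\mathrm{Tr}\,C(I+\Omega C)^{-1},\qquad \Omega=\frac\alpha{1+G},\tag{3.1}$$
so that $\alpha/(1+R)\le\Omega\le\alpha$. Put
$$I_C(s)=\frac1{2N}\log\det(I+sC),\qquad J_C(\alpha)=\min_{0\le s\le\alpha}\big[I_C(s)+\psi_\alpha(s)\big].$$
Differentiation shows that the unique minimizer is $s=\Omega$. The *barrier*
$$b_\alpha(s)=I_C(s)+\psi_\alpha(s)-J_C(\alpha)\tag{3.2}$$
is therefore non-negative and vanishes only at $\Omega$.

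The gaussian averages of appendix C give, uniformly on the ball,
$$i_\gamma(v;s)=I_C(s)+\mu(v;s),\qquad f_\gamma(v;\alpha)=J_C(\alpha)+\mu(v;\Omega)+o(1).\tag{3.3}$$
Here $\mu$ measures the mismatch between the rule and the covariance of the prior:
$$\mu(v;s)=\frac1{2N}\big(v^TW_sv-\mathrm{Tr}\,CW_s\big),\qquad W_s=s(I+sC)^{-1}.$$

Our criterion compares the two blurred densities with the barrier.

**Condition $(\mathrm B_\alpha)$.** *For every $s\in(0,\alpha]$ and every $\delta>0$,*
$$\pi_s\Big\{z:\ \pi_s(z)>e^{N(b_\alpha(s)+\delta)}\,\gamma_s(z)\Big\}\to0.\tag{3.4}$$

### 3.2 The critical number of examples

We call $\gamma$ *optimal at $\alpha$* if $\epsilon_\gamma(\alpha)-\epsilon_\pi(\alpha)\to0$. Its excess entropic error is
$$\Delta(\alpha)=f_\gamma(\alpha)-f_\pi(\alpha)=\frac1N\,\mathbb E_X\,\mathrm{KL}\big(P_\pi(\cdot|X)\,\|\,P_\gamma(\cdot|X)\big),$$
which is non-decreasing in $\alpha$.

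**Theorem 2.** *Consider the NLP, with any $\pi$ on the ball and any $C$ with $\|C\|\le R$.*

*(a) Condition $(\mathrm B_\alpha)$ holds if and only if $\Delta(\alpha)\to0$.*

*(b) If $\gamma$ is optimal at $\alpha$, then $(\mathrm B_\alpha)$ holds.*

*(c) If $(\mathrm B_\alpha)$ holds, then $\gamma$ is optimal at every $\alpha'\in(0,\alpha)$.*

*Hence $\gamma$ is optimal for every $\alpha\in(0,\alpha_c)$ and for no $\alpha>\alpha_c$, where $\alpha_c$ is the supremum of the values satisfying $(\mathrm B_\alpha)$, or zero if there are none.*

*Proof of (a).* Put $\ell(v;s)=i_\gamma(v;s)-i_\pi(v;s)$. Given $v$, the variable $N^{-1}\log[\pi_s(z)/\gamma_s(z)]$ has mean $\ell(v;s)$ and variance $O(1/N)$. This follows from Lemma 1 in appendix A and the explicit form of $\gamma_s$.

By the same lemma and Eq. (3.3), $\ell$ and $\mu$ are bounded and Lipschitz in $s\in[0,\alpha]$, uniformly in $N$ and $v$. The barrier is uniformly Lipschitz away from $s=0$, and diverges uniformly as $s\to0$. Thus $(\mathrm B_\alpha)$ says that the positive part of $\max_s[\ell-b_\alpha]$ tends to zero in probability, and it suffices to check (3.4) on a dense set of $s$.

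The negative part always tends to zero in probability, because $b_\alpha(\Omega)=0$ and
$$\pi_s\{\pi_s<e^{-N\delta}\gamma_s\}\le e^{-N\delta}.\tag{3.5}$$
Consequently $(\mathrm B_\alpha)$ is equivalent to
$$\Gamma(\alpha)\equiv\mathbb E_{v\sim\pi}\max_{0\le s\le\alpha}\big[\ell(v;s)-b_\alpha(s)\big]\to0.\tag{3.6}$$
On the other hand, Theorem 1 and Eq. (3.3) give
$$\Delta(\alpha)=\mathbb E_{v\sim\pi}\max_{0\le s\le\alpha}\big[\ell(v;s)-b_\alpha(s)+\mu(v;\Omega)-\mu(v;s)\big]+o(1).\tag{3.7}$$
Taking $s=\Omega$ shows that each of $\Gamma\to0$ and $\Delta\to0$ implies
$$\mathbb E\,\ell(v;\Omega)=N^{-1}\mathrm{KL}(\pi_\Omega\|\gamma_\Omega)\to0.\tag{3.8}$$

It remains to show that (3.8) forces $\mathbb E\max_s|\mu(v;s)|\to0$, for then $\Delta-\Gamma\to0$. Fix $s$ and $\delta$. The event
$$\big|z^TW_sz-\mathrm{Tr}\,W_s(I+\Omega C)\big|>\delta N$$
has $\gamma_\Omega$-probability at most $2e^{-cN}$. For any event $E$ and laws $P,Q$ one has $P(E)\log[1/Q(E)]\le\mathrm{KL}(P\|Q)+\log2$, so by (3.8) its $\pi_\Omega$-probability tends to zero. But for $z=\sqrt\Omega\,v+\xi$,
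$$z^TW_sz=\Omega\,v^TW_sv+\mathrm{Tr}\,W_s+o(N)$$
in probability. Hence $\mu(v;s)\to0$ in probability. Boundedness and the Lipschitz property complete the argument.

*Proof of (b).* Let $d_p=\hat v_\pi-\hat v_\gamma$ after $p$ examples. By orthogonality of the posterior mean,
$$\epsilon_\gamma-\epsilon_\pi=\mathbb E|d_p|^2/N.$$
The logarithmic Sobolev inequality (Gross, 1975) states that, for $Q=\mathcal N(0,S)$,
$$\mathrm{KL}(P\|Q)\le\tfrac12\|S\|\;\mathbb E_P\big|\nabla\log(P/Q)\big|^2.$$
We apply it with $S=I+XCX^T$. Since $\nabla_y\log P_\nu(y|X)=X\hat v_\nu-y$,
$$\Delta(\alpha)\le\tfrac12\,\mathbb E\big[(1+R\|X\|^2)\,\|X\|^2\,|d_p|^2/N\big].$$
We have $|\hat v_\gamma|\le\sqrt R\,|y|$, so both $\|X\|$ and $|d_p|^2/N$ have bounded moments of every order. By the Cauchy–Schwarz inequality, $\mathbb E|d_p|^2/N\to0$ implies $\Delta(\alpha)\to0$.

*Proof of (c).* The chain rule writes $N\Delta(\alpha)$ as a sum, over the examples, of the mean relative entropy between the two predictive distributions. For a new row $x$ of $X$, the gaussian prediction has variance at most $1+R|x|^2$, and the two means differ by $x\cdot d_p$.

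The relative entropy with respect to a gaussian is at least the squared difference of the means divided by twice its variance. As $x$ is isotropic and $|x|\to1$, we obtain
$$\sum_{p<\lfloor\alpha N\rfloor}\mathbb E|d_p|^2/N\le cN\Delta(\alpha)=o(N).$$
For $p=\lfloor\alpha'N\rfloor$ we can therefore choose $p'\ge p$ with $p'-p=o(N)$ and $\mathbb E|d_{p'}|^2/N\to0$.

Let $(X',y')$ be the additional $p'-p$ examples, and let $\Sigma\preceq C$ be the gaussian posterior covariance after the first $p$. The additional examples change $\hat v_\gamma$ by
$$\Sigma X'^T(I+X'\Sigma X'^T)^{-1}(y'-X'\hat v_\gamma).$$
Its mean square is at most $R(p'-p)(1+\epsilon_\gamma(\alpha'))=o(N)$. Hence
$$\epsilon_\pi(\alpha')\ge\epsilon_\pi(p'/N)=\epsilon_\gamma(p'/N)-o(1)=\epsilon_\gamma(\alpha')-o(1).\qquad\blacksquare$$

### 3.3 Non-linear perceptrons

For the entropic error the criterion extends to non-linear networks, with priors of the type optimized by Saad (1996). Split the space of whitened rules into $k=o(N)$ orthogonal groups of dimensions $n_a$. Suppose the norms of the corresponding components of the rule are known:
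$$|v_a|^2=c_an_a,\qquad c_a\le R,\qquad a=1,\dots,k.\tag{3.9}$$
Let $C$ equal $c_aI$ on group $a$. This is Saad's prescription, in which each decay parameter is the noise-to-signal ratio of its group. Define $J_C$ and $b_\alpha$ as before, with $\psi_{\alpha,\rho}$ in place of $\psi_\alpha$ and $\rho=\mathrm{Tr}\,C/N$.

**Theorem 3.** *For any activation $g$ as in section 2 and any $\pi$ supported on the set (3.9), $\Delta(\alpha)=\Gamma(\alpha)+o(1)$. In particular, $\Delta(\alpha)\to0$ if and only if $(\mathrm B_\alpha)$ holds.*

*Proof.* Let $u$ be the uniform distribution on the product of spheres (3.9). Rescaling each component of $v'\sim\gamma$ produces $v\sim u$ with $\mathbb E|v-v'|^2\le2kR=o(N)$.

By rotational symmetry, $f_\gamma$, $f_u$, $i_\gamma$ and $i_u$ are constant on (3.9). The differences $f_\gamma-f_u$ and $i_\gamma-i_u$ thus equal their $u$-averages, which are relative entropies divided by $N$. By convexity of the relative entropy and the coupling above, they are at most $\alpha kR/N$ and $skR/N$ respectively.

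On (3.9) we have $\mu=0$, so $i_\gamma=I_C$. Theorem 1, applied to $u$, now gives $f_\gamma(v;\alpha)=J_C(\alpha)+o(1)$ on this set. Subtracting Theorem 1 for $\pi$ gives $\Delta=\Gamma+o(1)$.

The present barrier is uniformly Lipschitz on $[0,\alpha]$. The derivation of (3.6) therefore applies, with any zero of $b_\alpha$ in place of $\Omega$. $\blacksquare$

## 4 Gaussian priors for a set of rules

### 4.1 Worst-case generalization error

Suppose we know only that the rule lies in a non-empty compact subset $K$ of the ball. No convexity or symmetry is assumed. Let $\epsilon_*(\alpha)$ be the infimum, over all algorithms, of the largest generalization error on $K$.

We use the minimax theorem of Fan (1953). It says that $\min_x\sup_y\Phi=\sup_y\min_x\Phi$ when $\Phi$ is convex and continuous in $x$ on a compact convex set, and concave in $y$ on a convex set. Applied to minus the average error, with $x$ a distribution on $K$ and $y$ an estimator taking values in the ball, it gives
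$$\epsilon_*(\alpha)=\sup_{\pi\text{ on }K}\epsilon_\pi(\alpha).\tag{4.1}$$
Corollary 1 is uniform in $\pi$, and each $\epsilon_\pi$ is non-increasing. For fixed $0<h<\alpha$ it follows that
$$\sup_{\pi\text{ on }K}\frac1h\int_\alpha^{\alpha+h}e_\pi-o(1)\ \le\ \epsilon_*(\alpha)\ \le\ \sup_{\pi\text{ on }K}\frac1h\int_{\alpha-h}^{\alpha}e_\pi+o(1).$$

### 4.2 The optimality criterion

Fix $\alpha$. We call $\gamma$ *minimax* if $\max_K\epsilon_\gamma(v;\alpha)-\epsilon_*(\alpha)\to0$. The relevant rules are those on which $\gamma$ performs nearly worst:
$$K_\delta=\Big\{v\in K:\ \epsilon_\gamma(v;\alpha)\ge\max_K\epsilon_\gamma(\cdot\,;\alpha)-\delta\Big\}.$$

We say that $K$ is *exposed at level $a$* if there are $\delta>0$ and finitely many resolutions $s_1,\dots,s_n\in(0,a]$, all independent of $N$, with the following property. For infinitely many $N$ there are measurable sets $A_1,\dots,A_n\subset\mathbb R^N$ such that
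$$\gamma_{s_j}(A_j)\le e^{-N(b_a(s_j)+\delta)}\ \text{ for all }j,\qquad
\max_j\,\mathbb P\big(\sqrt{s_j}\,v+\xi\in A_j\big)\ge\delta\ \text{ for all }v\in K_\delta.\tag{4.2}$$
In words, each of the worst rules, suitably blurred, looks like a large deviation of the gaussian prior whose rate exceeds the barrier.

**Theorem 4.** *If $K$ is exposed at level $\alpha$, then $\gamma$ is not minimax. If there is a level $a>\alpha$ at which $K$ is not exposed, then $\gamma$ is minimax. Exposure at one level implies exposure at all higher levels, so the only undecided case is that in which the threshold for exposure is exactly $\alpha$.*

*Proof.* Call a sequence of distributions $\pi$ on $K$ *unfavourable* if the $\pi$-average of $\epsilon_\gamma(v;\alpha)$ is within $o(1)$ of its maximum on $K$. By (4.1), $\gamma$ is minimax exactly when it is optimal at $\alpha$ for some unfavourable sequence. All the assertions therefore follow from Theorem 2, the monotonicity of $\Delta$, and the following claim:

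*$K$ is not exposed at level $a$ if and only if some unfavourable sequence satisfies $(\mathrm B_a)$.*

Suppose first that such a sequence exists and that (4.2) holds. Since $\pi(K_\delta)\to1$, we have $\sum_j\pi_{s_j}(A_j)\ge\delta-o(1)$ for infinitely many $N$. But $(\mathrm B_a)$ gives
$$\pi_{s_j}(A_j)\le o(1)+e^{N(b_a(s_j)+\delta/2)}\,\gamma_{s_j}(A_j)\to0,$$
a contradiction.

Conversely, suppose $K$ is not exposed. Let $n$ be a power of two, and set $s_j=ja/n$, $\delta=n^{-2}$ and $T_j=e^{N(b_a(s_j)+2\delta)}$. Fan's theorem gives
$$\min_{\pi\text{ on }K_\delta}\sum_j\int\big(\pi_{s_j}-T_j\gamma_{s_j}\big)_+
=\sup_{0\le\phi_j\le1}\ \min_{v\in K_\delta}\sum_j\Big[\mathbb E\,\phi_j(\sqrt{s_j}\,v+\xi)-T_j\!\int\!\phi_j\,d\gamma_{s_j}\Big].\tag{4.3}$$
If this value exceeds $2n\delta$, there are functions $\phi_j$ with $T_j\int\phi_j\,d\gamma_{s_j}\le n$ such that every $v\in K_\delta$ has $\mathbb E\phi_j\ge2\delta$ for some $j$. For large $N$ the sets $A_j=\{\phi_j\ge\delta\}$ then satisfy (4.2).

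The value of (4.3) is therefore at most $2/n$ for all large $N$. The minimizing $\pi$ consequently satisfies
$$\pi_{s_j}\{\pi_{s_j}>2T_j\gamma_{s_j}\}\le4/n\quad\text{for every }j.$$
Letting $n$ grow slowly with $N$ gives an unfavourable sequence that satisfies (3.4), at level $a$, for all dyadic fractions of $a$. These form a dense set, so $(\mathrm B_a)$ holds. $\blacksquare$

## 5 Special cases

### 5.1 Optimality along the whole learning curve

Let $\mathcal W^2(\pi,\gamma)$ be the least value of $\mathbb E|v-v'|^2$ over couplings of $\pi$ and $\gamma$.

**Corollary 2.** *In Theorem 2, $\alpha_c=\infty$ if and only if $\mathcal W^2(\pi,\gamma)=o(N)$.*

*Proof.* Convexity of the relative entropy gives $\Delta(\alpha)\le\alpha\mathcal W^2(\pi,\gamma)/2N$, which proves sufficiency.

For necessity we use the inequality $\mathcal W^2(P,Q)\le2\|S\|\,\mathrm{KL}(P\|Q)$ for $Q=\mathcal N(0,S)$ (Talagrand, 1996). Together with (3.8) it gives $\mathcal W(\pi_\Omega,\gamma_\Omega)=o(\sqrt N)$. By the triangle inequality,
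$$\sqrt\Omega\;\mathcal W(\pi,\gamma)\le2\sqrt N+o(\sqrt N).$$
Finally, $\Omega\ge\alpha/(1+R)$ and $\alpha$ is arbitrary. $\blacksquare$

The uniform distribution on (3.9) meets this condition, and $\epsilon_\gamma(v;\alpha)$ is constant on that set. When only the group norms are known, Saad's diagonal prior is thus minimax among all algorithms, at every $\alpha$. The same holds for his prior with off-diagonal elements, whose two groups are the block averages and the deviations from them.

### 5.2 Independent weights

Let the components of $v$ be independent copies of a fixed, bounded, non-constant variable. Among gaussians, the one closest to $\pi_\Omega$ in relative entropy has the same mean and covariance. Its relative entropy from $\pi_\Omega$ is $N$ times a positive continuous function of $\Omega$. Eq. (3.8) therefore fails, and $\alpha_c=0$ for every gaussian prior of section 3.

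### 5.3 Mixtures of gaussians

Intermediate values of $\alpha_c$ also occur. Take $C=I$, $R=2$, $0\le\theta<1$ and $h>0$. Draw $\lceil e^{hN}\rceil$ centres independently from $\mathcal N(0,(1-\theta)I)$, and let $\pi$ be the equal mixture of gaussians of covariance $\theta I$ around them, conditioned on the ball. For typical centres the conditioning changes $\pi_s$ by a factor that tends to one in probability, so it can be ignored. Write $I_\theta$ and $J_\theta$ for $I_{\theta I}$ and $J_{\theta I}$.

The rule's own centre contributes $\exp\{N[I_1(s)-I_\theta(s)-h+o(1)]\}$ to $\pi_s(z)/\gamma_s(z)$. The other centres together contribute a term of conditional mean at most one. With (3.5), this gives
$$\frac1N\log\frac{\pi_s(z)}{\gamma_s(z)}\to\big[I_1(s)-I_\theta(s)-h\big]_+$$
in probability. For typical centres, $(\mathrm B_\alpha)$ therefore reads
$$J_1(\alpha)-J_\theta(\alpha)\le h.\tag{5.1}$$
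At equality the barrier is touched at the minimizer of $I_\theta+\psi_\alpha$. This point sweeps out $(\Omega,\alpha]$ as $\theta$ varies, so no interval of resolutions above $\Omega$ can be dropped from the criterion.

The case $\theta=0$ is a random code. With $h=J_1(1)\approx0.290$ we get $\alpha_c=1$. The optimal error follows the weight decay curve up to this point, and then drops from $0.618$ to zero, by Corollary 1. Comparing the two distributions at the resolution $\Omega$ alone would wrongly place the transition at $\alpha\approx1.23$.

## 6 Discussion

We have identified, apart from the borderline value itself, when a general gaussian prior makes full use of what is known about a linear rule. The quantity $\Omega=\alpha/(1+G)$ of the gaussian calculation is the resolution at which the learner sees the rule. Any extensive departure from the prior at that resolution can be exploited by some algorithm. Finer structure is of no use until its rate exceeds the barrier. Beyond $\alpha_c$, Corollary 1 gives the error that an optimal learner attains.

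The results reduce learning from random examples to the study of a blurred distribution, whose $N$-dimensional integrals may still be hard to evaluate. They also place no limit on the running time of competing algorithms, so a gaussian prior may remain the best practical choice beyond $\alpha_c$. For non-linear perceptrons we have treated only the entropic error.

Networks with several hidden units remain open. The order parameter $m$ then becomes a matrix, and our argument uses the concavity of $H_\rho$, which is proved here only for a scalar.

## A Proof of the replica formula

### A.1 Preliminary estimates

We begin with the properties of $H_\rho$. Writing $Y=g(\sqrt{\rho-m}\,V+\sqrt m\,U)+\eta$, and $U'$ for a further standard gaussian,
$$H_\rho(m)=-\tfrac12-\mathbb E\log\mathbb E_{U'}\exp\Big[-\tfrac12\big(Y-g(\sqrt{\rho-m}\,V+\sqrt m\,U')\big)^2\Big].\tag{A.1}$$
This is jointly continuous in $(\rho,m)$, by dominated convergence. Given $V$, the variance of $Y$ is at most $1+m$, so $0\le H_\rho(m)\le m/2$. In particular, $\psi_{\alpha,\rho}(s)=0$ for $s\ge\alpha$.

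The function $H_\rho$ is also non-decreasing and concave. To see this, write the argument of $g$ as a sum of $n$ independent $\mathcal N(0,\rho/n)$ variables $U_l$, and put $a_l=I(U_1,\dots,U_l;Y)$. By independence,
$$a_{l+1}-a_l=I(U_{l+1};\,Y,U_1,\dots,U_l).$$
This is non-negative, and it is non-decreasing in $l$ by symmetry. Since $H_\rho(\rho-l\rho/n)=a_n-a_l$, the claim follows by continuity. The slope of $H_\rho$ thus lies in $[0,\frac12]$.

We now enlarge the data by giving the learner a blurred rule $z_t=\sqrt t\,v+\xi$ in addition to the $p$ examples. For a prior $\nu$ on the ball, put
$$j_\nu(p,t)=\frac1N\log\frac{P(y,z_t|X,v)}{P_\nu(y,z_t|X)},\qquad \bar j_\nu(v;p,t)=\mathbb E[\,j_\nu(p,t)\,|\,v\,].$$
Then $f_\nu$ and $i_\nu$ are the values of $\bar j_\nu$ at $t=0$ and at $p=0$. Brackets $\langle\cdot\rangle$ denote posterior averages over $v'$, and $\hat v=\langle v'\rangle$.

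**Lemma 1.** *For every $v$ in the ball,*
$$\partial_t\bar j_\nu=\frac1{2N}\mathbb E\big[|v-\hat v|^2\,\big|\,v\big]\in[0,2R],\qquad
0\le\bar j_\nu(v;p+1,t)-\bar j_\nu(v;p,t)\le\frac{2R}N,\tag{A.2}$$
*and $\mathrm{Var}(j_\nu\,|\,v)\le c(1+t+p/N)/N$.*

*Proof.* With $r=g(Xv)-g(Xv')$,
$$Nj_\nu=-\log\int\exp\Big[-\tfrac12|r|^2-\eta\cdot r-\tfrac t2|v-v'|^2-\sqrt t\,\xi\cdot(v-v')\Big]\,\nu(dv').$$
Differentiating in $t$ and integrating by parts in $\xi$ gives
$$N\partial_t\bar j_\nu=\tfrac12\,\mathbb E\big[\langle|v-v'|^2\rangle-\langle|v'-\hat v|^2\rangle\,\big|\,v\big].$$
This is the first identity, a case of the mismatched estimation formula of Verdú (2010).

The increment of $N\bar j_\nu$ in $p$ is the mean relative entropy of $\mathcal N(g(x\cdot v),1)$ with respect to the predictive distribution. By convexity it is at most $\frac12\mathbb E\langle(x\cdot(v-v'))^2\rangle\le2R$.

Finally, the squared gradients of $Nj_\nu$ with respect to $\eta$, $\xi$ and $\sqrt NX$ are at most $\langle|r|^2\rangle$, $4tRN$ and $4R\langle|r+\eta|^2\rangle$. Moreover $|r|^2\le4RN\|X\|^2$ and $\mathbb E\|X\|^2\le c(1+p/N)$. The variance bound follows from the Poincaré inequality $\mathrm{Var}\,\phi\le\mathbb E|\nabla\phi|^2$ for standard gaussian variables. $\blacksquare$

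### A.2 Dividing the rules into classes

Set $\delta_N=1/\log N$, and consider the grid of points $(\alpha,t)\in[0,1/\delta_N]^2$ with spacing $\delta_N$. Label each rule by $|v|^2/N$ and by the values of $\bar j_\pi(v;\lfloor\alpha N\rfloor,t)$ on this grid, all rounded down to multiples of $\delta_N$. Rules with the same label form a *class*.

By (A.2) there are $e^{o(\sqrt N)}$ classes. Call a class *heavy* if its mass is at least $e^{-\sqrt N}$. The other classes have total mass $o(1)$, uniformly in $\pi$.

Let $\nu$ be $\pi$ conditioned on a heavy class, and draw the true rule from $\nu$. Then $P_\nu/P_\pi\le e^{\sqrt N}$ and $\mathbb E[P_\pi/P_\nu]=1$. These bound the positive and negative parts of $\log(P_\nu/P_\pi)$, so
$$\mathbb E|j_\pi-j_\nu|\le(\sqrt N+1)/N.$$
By (A.2), the functions $\bar j_\pi(v;\cdot,\cdot)$ of any two rules in the class differ by at most $c\delta_N$ on bounded sets of $(p/N,t)$. Combining these facts with the variance bound, we find that for *every* rule $v_0$ in the class
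$$\mathbb E\big|j_\nu(p,t)-\bar j_\pi(v_0;p,t)\big|\le c\,\delta_N\tag{A.3}$$
on such sets. Thus $j_\nu$ self-averages.

Take any sequence of sizes $N\to\infty$, distributions $\pi$ and rules $v_0$ in heavy classes. To prove Theorem 1 it suffices to show that the left side of (2.6), at $v=v_0$, tends to zero along a subsequence.

By (A.2) and the Arzelà–Ascoli theorem, we may assume that $|v_0|^2/N\to\rho$ and that $\bar j_\pi(v_0;\lfloor\alpha N\rfloor,t)$ converges locally uniformly on $[0,\infty)^2$ to a Lipschitz function $F\ge0$. By (A.3), also
$$\mathbb E\big|j_\nu(\lfloor\alpha N\rfloor,t)-F(\alpha,t)\big|\to0\quad\text{locally uniformly.}\tag{A.4}$$
Since $\psi_{\alpha,\rho}(s)$ is jointly continuous, what remains to be proved is
$$F(\alpha,0)=\min_{s\ge0}\big[F(0,s)+\psi_{\alpha,\rho}(s)\big].\tag{A.5}$$
The minimum here is attained in $[0,\alpha]$, because $F(0,\cdot)$ is non-decreasing.

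### A.3 Adding one example

From now on both the rule and the learner follow $\nu$. Then $F_N(p,t)=\mathbb Ej_\nu(p,t)$ is a mutual information per weight. Its derivative in $t$ is half the Bayes error $m_N(p,t)=\mathbb E|v-\hat v|^2/N$, which is non-increasing in $t$. Its increments in $p$ are also non-increasing, because conditioning reduces the entropy of a new output. Hence $F$ is concave in each variable separately.

**Lemma 2.** *Let $\alpha>0$ and $t\ge0$, and suppose $\partial_\alpha F(\alpha,t)$ exists. Let $m=2\partial_t^+F(\alpha,t)$ be twice the right derivative in $t$. Then $0\le m\le\rho$ and*
$$\partial_\alpha F(\alpha,t)=H_\rho(m).\tag{A.6}$$

*Proof.* Fix $p=\lfloor\alpha N\rfloor$ and omit it from the notation. Realize all the blurred rules together as $z_\tau=(\tau v+B_\tau)/\sqrt\tau$, with $B$ a Brownian motion. Then $z_\tau$ is sufficient for the observations up to time $\tau$.

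Let $h=h_N\to0$ so slowly that $Nh\to\infty$ and the error in (A.4) is $o(h)$ on $[t,t+1]$. By the concavity of $F(\alpha,\cdot)$,
$$\frac2h\big[j_\nu(\tau+h)-j_\nu(\tau)\big]\to m\quad\text{in }L^1,\ \text{uniformly for }\tau\in[t,t+3h].\tag{A.7}$$
Taking expectations and using monotonicity, $m_N(\tau)\to m$ uniformly on $[t+h,t+3h]$. In particular $0\le m\le\rho$, since $m_N\le\mathbb E|v|^2/N$.

The posterior covariance $\Sigma_\tau$ satisfies $-m_N'(\tau)=\mathbb E\,\mathrm{Tr}\,\Sigma_\tau^2/N$ (Payaró and Palomar, 2009). Since $0\le m_N\le R$, we can choose $t_N\in[t+h,t+2h]$ with
$$\mathbb E\,\mathrm{Tr}\,\Sigma_{t_N}^2/N^2\le R/(Nh)\to0.\tag{A.8}$$

We next show that the actual error $q(\tau)=|v-\hat v_\tau|^2/N$ concentrates at $\tau=t_N$. Let $\mathcal F$ be generated by $v$ and the data up to time $t_N$. Apply (A.2) to the subsequent observations, with the posterior at $t_N$ serving as prior. This gives
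$$\frac2h\,\mathbb E\big[j_\nu(t_N+h)-j_\nu(t_N)\,\big|\,\mathcal F\big]=\frac1h\int_{t_N}^{t_N+h}\mathbb E[q(\tau)|\mathcal F]\,d\tau.$$
The left side tends to $m$ in $L^1$, by (A.7). On the right, $\hat v_\tau$ is a martingale, so
$$\mathbb E|q(\tau)-q(t_N)|\le4\sqrt R\,\big[m_N(t_N)-m_N(\tau)\big]^{1/2}\to0$$
uniformly on the interval. Hence $q(t_N)\to m$ in $L^1$.

Let $v^0=v$, and let $v^1,v^2,\dots$ be independent posterior samples at time $t_N$. Given the data, all these vectors are independent with the same law. Thus $|v^l-\hat v|^2/N\to m$ in probability. For $l\ne l'$, Eq. (A.8) gives $(v^l-\hat v)\cdot(v^{l'}-\hat v)/N\to0$, so $|v^l-v^{l'}|^2/N\to2m$. Within the class $|v^l|^2/N\to\rho$, and therefore
$$v^l\cdot v^{l'}/N\to\rho-m.$$
For a new row $x$, the fields $x\cdot v^l$ consequently converge jointly in law to $\sqrt{\rho-m}\,V+\sqrt m\,U^l$, with independent standard gaussians $V,U^0,U^1,\dots$

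Let $y_{\rm new}$ be the new output, and put $Z=\langle\exp[-\frac12(y_{\rm new}-g(x\cdot v'))^2]\rangle\in(0,1]$. Then
$$N\big[F_N(p+1,t_N)-F_N(p,t_N)\big]=-\tfrac12-\mathbb E\log Z.\tag{A.9}$$
Each moment of $Z$ is the expectation of a bounded continuous function of the new noise and finitely many fields. Hence $Z$ converges in law to the inner average in (A.1). By Jensen's inequality,
$$0\le-\log Z\le\tfrac12\big\langle(y_{\rm new}-g(x\cdot v'))^2\big\rangle,$$
and the last expression is bounded in $L^2$. The right side of (A.9) therefore tends to $H_\rho(m)$.

The left side tends to $\partial_\alpha F(\alpha,t)$, because $F_N(\cdot,t_N)$ is concave and, after rescaling $p$ by $N$, converges to $F(\cdot,t)$. $\blacksquare$

### A.4 Solving the equation

We now deduce (A.5) at a given $\alpha_0>0$.

*Upper bound.* Fix $s\ge0$, and consider the segment $\lambda\mapsto(\lambda\alpha_0,\,t+(1-\lambda)s)$ for $0\le\lambda\le1$. For almost every $t>0$, the Lipschitz function $F$ is differentiable at almost every point of the segment. By Lemma 2, its derivative along the segment is
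$$\alpha_0H_\rho(m)-sm/2\le\psi_{\alpha_0,\rho}(s).$$
Integrating and letting $t\to0$ gives $F(\alpha_0,0)\le F(0,s)+\psi_{\alpha_0,\rho}(s)$.

*Lower bound.* For all real $a$ and $s$, define
$$\Psi(a,s)=\max_{0\le m\le\rho}\big[aH_\rho(m)-sm/2\big].$$
This function is Lipschitz and non-negative, and vanishes at the origin. Where it is differentiable, its gradient has the form $(H_\rho(m),-m/2)$.

Given $\varepsilon>0$, convolve $\Psi$ with a narrow smooth probability density to obtain $\tilde\Psi\ge0$ with $|\tilde\Psi-\Psi|\le\varepsilon$. By the concavity of $H_\rho$,
$$\partial_a\tilde\Psi\le H_\rho(\tilde m),\qquad\text{where }\ \tilde m=-2\partial_s\tilde\Psi\in[0,\rho].$$
Choose $0<\kappa<\varepsilon/(\alpha_0+1)^2$. The function
$$\Lambda(\alpha,t)=F(\alpha,t)+\tilde\Psi(\alpha_0-\alpha,t)+\frac{\varepsilon}{\alpha_0+1-\alpha}+\kappa t$$
attains its minimum on $[0,\alpha_0+1)\times[0,\infty)$ at some point $(\alpha,t)$.

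Suppose $\alpha>0$. The concave function $F(\cdot,t)$ is touched from below at $\alpha$ by a smooth function, so it is differentiable there. The first-order conditions give
$$\partial_\alpha F\le H_\rho(\tilde m)-\frac{\varepsilon}{(\alpha_0+1)^2},\qquad m=2\partial_t^+F\ge\tilde m-2\kappa.$$
The slope of $H_\rho$ lies in $[0,\frac12]$, so $H_\rho(m)\ge H_\rho(\tilde m)-\kappa>\partial_\alpha F$. This contradicts Lemma 2.

The minimum therefore lies on $\alpha=0$, and
$$F(0,t)+\psi_{\alpha_0,\rho}(t)-\varepsilon\le\Lambda(0,t)\le\Lambda(\alpha_0,0)\le F(\alpha_0,0)+2\varepsilon.$$
Letting $\varepsilon\to0$ proves (A.5).

For the NLP, $H_\rho(m)=\frac12\log(1+m)$. Hence $\psi_{\alpha,\rho}\le\psi_\alpha$, with equality on $[\alpha/(1+\rho),\alpha]$. To the left of this interval $\psi_{\alpha,\rho}$ has slope $-\rho/2$, and to the right it is constant. The slope of $F(0,\cdot)$ lies in $[0,\rho/2]$, so the minimum in (A.5) is attained within the interval. It is therefore unchanged when $\psi_\alpha$ is used. This completes the proof of Theorem 1. $\blacksquare$

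## B Calculating the optimal generalization error

We first show that a small amount of side information has little effect on the NLP. Let $S$ be a variable that is independent of the examples given $v$, and let $\epsilon^S$ be the Bayes error when $S$ is also observed. For any distribution of rules on the ball, with Bayes error $\epsilon$,
$$0\le\int_0^A\big(\epsilon-\epsilon^S\big)\,d\alpha\le c\,\sqrt{I(v;S)/N}.\tag{B.1}$$

Indeed, let $P$ and $P'$ be the predictive densities of the next output without and with $S$. Then $\epsilon-\epsilon^S$ is the mean squared difference of their means. By Hölder's inequality, this difference is at most
$$\Big(\int y^4(P+P')\Big)^{1/4}\|P-P'\|_1^{3/4}.$$
The output has bounded fourth moment, and $\|P-P'\|_1^2\le2\,\mathrm{KL}(P'\|P)$. Hence after $p$ examples $\epsilon-\epsilon^S\le c\sqrt{\iota_p}$, where $\iota_p=I(y^{p+1};S\,|\,X,y^1,\dots,y^p)$. The chain rule gives $\sum_p\iota_p\le I(v;S)$, and (B.1) follows by the Cauchy–Schwarz inequality.

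Take $S$ to be the class label, whose entropy is $o(N)$. By (B.1), $\epsilon_\pi$ may be replaced in (2.8) by the average of the Bayes errors of the classes. By (A.2), $0\le\alpha/s(v,\alpha)-1\le4R$, so classes that are not heavy are negligible. It thus suffices to prove, along the subsequences of appendix A.2, that both $m_N(\lfloor\alpha N\rfloor,0)$ and $\alpha/s(v_0,\alpha)-1$ converge in $L^1[0,A]$ to
$$m(\alpha)=2\partial_t^+F(\alpha,0).$$

For the first, apply (B.1) to $\nu$ with $S=z_t$, for which $I(v;S)\le2RtN$. Averaging over $t\in[0,h]$ gives, with $p=\lfloor\alpha N\rfloor$,
$$\int_0^A\Big|m_N(p,0)-\frac2h\big[F_N(p,h)-F_N(p,0)\big]\Big|\,d\alpha\le c\sqrt h.$$
Now let $N\to\infty$, and then $h\to0$.

For the second, let $F(\cdot,0)$ be differentiable at $\alpha$, and let $s>0$ be a limit point of $s(v_0,\alpha)$. By Theorem 1 in the form (A.5),
$$F(\alpha',0)\le F(0,s)+\psi_{\alpha'}(s)\quad\text{for all }\alpha'>0,$$
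with equality at $\alpha'=\alpha$. Hence $\partial_\alpha F(\alpha,0)=\frac12\log(\alpha/s)$. Lemma 2 then gives $\alpha/s-1=m(\alpha)$. This holds for almost every $\alpha$, and bounded convergence completes the proof of Corollary 1. $\blacksquare$

## C The gaussian averages

The first part of Eq. (3.3) is the formula for the relative entropy of two gaussians. With $M=X^T(I+XCX^T)^{-1}X$, the same formula gives
$$f_\gamma(v;\alpha)=\frac1{2N}\,\mathbb E\big[\log\det(I+XCX^T)+v^TMv-\mathrm{Tr}\,CM\big].\tag{C.1}$$
The required averages are classical, and we include a short derivation.

Take $C=\mathrm{diag}(c_l)$, and let $x_l$ be the columns of $X$. Changing their signs shows that $\mathbb EM$ is diagonal. The Sherman–Morrison formula gives
$$M_{ll}=\frac{q_l}{1+c_lq_l},\qquad q_l=x_l^T\Big(I+\sum_{l'\ne l}c_{l'}x_{l'}x_{l'}^T\Big)^{-1}x_l.$$

Put $\omega=N^{-1}\mathrm{Tr}(I+XCX^T)^{-1}$. Given the other columns, $q_l$ has variance at most $2\alpha/N$, and its mean differs from $\omega$ by at most $1/N$. The identity $\omega+N^{-1}\mathrm{Tr}\,CM=p/N$ therefore becomes
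$$\omega+\frac1N\sum_l\frac{c_l\omega}{1+c_l\omega}=\alpha+O(N^{-1/2})\quad\text{in }L^1.$$
The left side has slope at least one in $\omega$, and equals $\alpha$ at $\omega=\Omega$. Hence $\mathbb E|\omega-\Omega|\to0$ and $\|\mathbb EM-W_\Omega\|\to0$, uniformly over $\|C\|\le R$.

Finally, replace $C$ by $\lambda C$ with $0\le\lambda\le1$, and denote the resulting quantities by $M_\lambda$ and $\Omega_\lambda$. The derivative in $\lambda$ of the first term of (C.1) is
$$\frac1{2N}\mathrm{Tr}\,C\,\mathbb EM_\lambda=\frac1{2N}\mathrm{Tr}\,\Omega_\lambda C(I+\lambda\Omega_\lambda C)^{-1}+o(1)=\frac{d}{d\lambda}J_{\lambda C}(\alpha)+o(1).$$
Both that term and $J_{\lambda C}$ vanish at $\lambda=0$. Integrating over $\lambda$ and substituting into (C.1) gives the second part of Eq. (3.3). $\blacksquare$
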